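# Contextual Bandits with Large Action Spaces: Beyond Linear Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Contextual bandit algorithms can combine general function approximation with very large action spaces when the mean reward is linear in a known $d$-dimensional action embedding. Given oracles for online regression and linear optimization, the SpannerIGW algorithm of Zhu, Foster, Langford and Mineiro (2022) has regret $O(d\sqrt{T\,\mathrm{Reg}_{\mathsf{Sq}}(T)})$.

We show that linearity is not needed. The reward may be an unknown, context-dependent, nondecreasing concave function of the linear score, with no lower bound on its slope, and the action set may be nonconvex or discrete. With the same two types of oracle, we obtain regret $O((d+\log T)\sqrt{T\,\mathrm{Reg}_{\mathsf{Sq}}(T)})$ in polynomial time, independent of the number of actions. We prove that $T^{\Omega(1)}$ queries per round are necessary in this model.

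For linear rewards, our approach improves the earlier theorem outright. The factor $d$ in the regret becomes $\sqrt{d\min\{d,\log|\mathcal A|\}}$, and the number of optimization calls per round falls from $\widetilde O(d^3)$ to $\widetilde O(d)$.

## 1 Introduction

We study contextual bandits in which there are too many actions to enumerate. In each round a learner sees a context, chooses an action such as a document or a matching, and observes the reward of that action alone. Regression oracles let the learner use a flexible model of the context (Foster and Rakhlin, 2020). To generalize across actions as well, Zhu et al. (2022) assume mean rewards of the form $\langle\phi(x,a),g^\star(x)\rangle$, with $\phi$ known and $g^\star$ learned. Their main theorem (Theorem 2 there) gives, with probability $1-\delta$,

$$\text{regret } O\big(d\sqrt{TR}\big)\quad\text{and time per round}\quad O\big(\mathcal T_{\mathsf{Sq}}+(\mathcal T_{\mathsf{Opt}}\,d^3+d^4)\log^2(T/r)\big). \tag{1}$$

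Here $R:=\mathrm{Reg}_{\mathsf{Sq}}(T)+\log(2/\delta)$, the quantities $\mathcal T_{\mathsf{Sq}}$ and $\mathcal T_{\mathsf{Opt}}$ are the costs of the oracles, and $r$ measures the conditioning of an initial basis of actions.

Zhu et al. ask whether rewards that are nonlinear in the action can be handled efficiently. A basic example is a reward that saturates at a level depending on the user, such as $\min\{\langle\phi(x,a),g(x)\rangle,\,c(x)\}$. Existing approaches do not cover it:

- Reductions to regression for generalized linear rewards (Xu and Zeevi, 2020; Qin and Zhang, 2026) assume a known link. They pay for the ratio of its largest and smallest slopes, which is infinite in this example.
- Results for unknown concave links (Lattimore, 2021; Bakhtiari et al., 2025) concern non-contextual problems on convex action sets, and do not reduce to these oracles.

**Contributions.** We consider mean rewards of the form

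$$f^\star(x,a)=\mu^\star_x\big(\langle\phi(x,a),g^\star(x)\rangle\big), \tag{2}$$

where both the link $\mu_x^\star$ and the embedding $g^\star(x)$ are unknown and may vary with the context. The regression oracle may be improper, since we only evaluate its predictions at actions we choose. With $d_{\mathcal A}:=\min\{d,\log(2|\mathcal A|)\}$, our upper bounds are as follows.

| Result | Link | Regret divided by $\sqrt{TR}$ | Optimization calls per round |
|---|---|---|---|
| Zhu et al. (2022) | identity | $d$ | $d^3\log^2(T/r)$ |
| Theorem 1, in their setting | identity | $\sqrt{d\,d_{\mathcal A}}$ | $d\log^2T$ |
| Theorem 2 | unknown, nondecreasing, concave | $\sqrt{(d+\log T)(d_{\mathcal A}+\log T)}$ | $\mathrm{poly}(T)$ |

Theorem 2 is our main result. Whenever $d\ge\log T$, it attains the regret in (1) for the larger model (2), with no additional logarithmic factor. It also covers unknown nonconcave links with a bounded slope ratio. Its runtime has a large exponent, so it is a polynomial-time guarantee and not yet a practical method. Theorem 3 shows that some positive exponent is unavoidable.

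**Our techniques.** SpannerIGW computes an optimal design for embeddings reweighted by their predicted gaps. With an unknown link, a gap in reward does not determine a gap in score, so the right weights are unavailable. We instead explore *pairs* of actions with nearly equal predicted rewards. If the predictions are accurate, the two scores are also nearly equal, whatever the link.

We find informative pairs by calling the optimization oracle on Gaussian vectors. The Gaussian law is chosen so that the score, read in order of predicted reward, fluctuates no more than a Brownian motion run for time $O(\log T)$. Such a path follows the unknown inverse link with probability $T^{-O(1)}$.

### 1.1 Organization

Section 2 describes the model and the oracles. Section 3 is a warm-up that develops our exploration scheme and applies it to linear rewards. Section 4 contains the main theorem and the lower bound. Sections 5 and 6 cover related work and open questions. Complete proofs are in the appendix.

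## 2 Problem Setting

In round $t\in[T]$ the learner observes $x_t\in\mathcal X$, chooses $a_t\in\mathcal A$, and observes $r_t(a_t)\in[-1,1]$. Contexts and reward distributions may be chosen adaptively. The embedding satisfies $\phi(x,a)\in\mathbb R^d$ and $\|\phi(x,a)\|\le1$. We assume $|\mathcal A|\ge2$ and $T\ge\max\{d,3\}$, since otherwise our regret bounds are trivial.

**Function approximation.** The learner knows two numbers $\kappa,B\ge1$.

**Definition 1 (Admissible link).** A function $\mu:[-1,1]\to[-1,1]$ is admissible if it is nondecreasing and $B$-Lipschitz, and

$$\frac{\mu(z_3)-\mu(z_2)}{z_3-z_2}\le\kappa\,\frac{\mu(z_2)-\mu(z_1)}{z_2-z_1}\qquad\text{for all }z_1<z_2<z_3. \tag{3}$$

For $\kappa=1$, condition (3) is concavity. It also holds for any link whose slopes are within a factor $\kappa$ of one another, such as the logistic function on a bounded interval.

**Assumption 1 (Realizability).** The class $\mathcal F$ contains a function $f^\star$ such that $\mathbb E[r_t(a)\mid\text{history},x_t]=f^\star(x_t,a)$ for all $t$ and $a$. It has the form (2), with $\mu_x^\star$ admissible and $\|g^\star(x)\|\le1$ for every $x$.

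We call the rewards *linear* if every $\mu_x^\star$ is the identity.

**Regret.** Let $a_t^\star$ maximize $\langle\phi(x_t,a),g^\star(x_t)\rangle$. It then also maximizes $f^\star(x_t,a)$. Define

$$\mathrm{Reg}_{\mathsf{CB}}(T):=\sum_{t=1}^T\big(r_t(a_t^\star)-r_t(a_t)\big).$$

### 2.1 Computational Oracles

**Assumption 2 (Regression oracle).** Before each round, $\mathrm{Alg}_{\mathsf{Sq}}$ provides a predictor $\widehat f_t:\mathcal X\times\mathcal A\to[-1,1]$. For a known bound $\mathrm{Reg}_{\mathsf{Sq}}(T)\ge0$, every sequence of examples satisfies

$$\sum_{t=1}^T\big(\widehat f_t(x_t,a_t)-r_t(a_t)\big)^2-\inf_{f\in\mathcal F}\sum_{t=1}^T\big(f(x_t,a_t)-r_t(a_t)\big)^2\le\mathrm{Reg}_{\mathsf{Sq}}(T).$$

For finite $\mathcal F$, exponential weights achieves $\mathrm{Reg}_{\mathsf{Sq}}(T)=O(\log|\mathcal F|)$. Its predictions are averages, which need not have the form (2). This is why we impose no structure on $\widehat f_t$.

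We call the oracle *linear* if, as in Zhu et al. (2022), it reveals a vector $\widehat g_t(x_t)$ with $\widehat f_t(x_t,a)=\langle\phi(x_t,a),\widehat g_t(x_t)\rangle$.

**Definition 2 (Action optimization oracle).** Given $x\in\mathcal X$ and $\theta\in\mathbb R^d$, $\mathrm{Alg}_{\mathsf{Opt}}$ returns a maximizer of $\langle\phi(x,a),\theta\rangle$ over $a\in\mathcal A$.

We write $\mathcal T_{\mathsf{Sq}},\mathcal T_{\mathsf{Opt}}$ for the time of one oracle query or update, and $\mathcal M_{\mathsf{Sq}},\mathcal M_{\mathsf{Opt}}$ for the oracles' memory. Real arithmetic, storing an action, and drawing a uniform or Gaussian variable have unit cost. Evaluating $\phi$ costs $O(d)$.

### 2.2 Additional Notation

We use $\log$ for the natural logarithm and $\lg$ for the binary one. We write $\|v\|_V^2=v^\top Vv$ and $y_+=\max\{y,0\}$. Hidden constants are absolute.

Within a round we drop $t$ and $x_t$, writing $\phi(a)$, $\widehat f(a)$, $a^\star$, and $f(a)=\mu(\langle\phi(a),g\rangle)$ for the true mean reward.

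## 3 Warm-Up: Faster Exploration for Linear Rewards

An arbitrary predictor cannot be maximized with $\mathrm{Alg}_{\mathsf{Opt}}$. We therefore search over reward *levels*. At level $M$, we look either for an action predicted to beat $M$, or for a distribution on which the predictor must err if some action truly beats $M$ by a margin.

Fix a margin $\varepsilon\in[T^{-1/2},1]$ and a level $M\in[-1,1]$. For actions with $\widehat f(a)\le M$, define

$$D(a):=\varepsilon+M-\widehat f(a)\in[\varepsilon,3].$$

A *design* is a finitely supported nonnegative measure $q$ on these actions, with total mass at most one. It is *$C$-adequate* if

$$f(a^\star)\le M+\varepsilon+C\sum_a q(a)\frac{(f(a)-\widehat f(a))^2}{D(a)}. \tag{4}$$

The learner cannot test (4), because $f$ is unknown. It is enough to make progress whenever (4) fails.

**Definition 3 (Design process).** A design process at level $M$ maintains a state that determines a design. In each step it obtains one action $a$ from $\mathrm{Alg}_{\mathsf{Opt}}$. If $\widehat f(a)>M$, it *halts* and returns $a$. Otherwise it may *update* its state. The process has parameters $(C,U,\beta)$ if, for every $M$, every $\widehat f$, and every $f$ in the model:

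- **(P1)** It makes at most $U$ updates.
- **(P2)** Whenever the current design is not $C$-adequate, the next step halts or updates with conditional probability at least $\beta$.

The parameter $C\ge2$ may not depend on $\varepsilon$.

> **Algorithm 1: LevelIGW**
>
> **Input:** a margin $\varepsilon$ and a design process with parameters $(C,U,\beta)$.
>
> Set $N=\lceil4(U+2\log T)/\beta\rceil$. In each round:
>
> 1. Observe the context and receive $\widehat f$. Set $M_-=-1$, $M_+=1$ and $q=0$. Let $\widehat a$ be any action.
> 2. While $M_+-M_->\varepsilon$, draw $\tau$ uniformly from $[N]$ and run a fresh process at level $M=(M_-+M_+)/2$ for up to $N$ steps.
>    - If it halts with $a$, set $M_-=M$ and $\widehat a=a$.
>    - Otherwise set $M_+=M$, and let $q$ be the design it held before step $\tau$.
> 3. Give each $a\in\operatorname{supp}(q)$ probability $\varepsilon q(a)/(\varepsilon+M_+-\widehat f(a))$, and give the remaining probability to $\widehat a$.
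> 4. Play an action from this distribution and update $\mathrm{Alg}_{\mathsf{Sq}}$.
>
> With a linear regression oracle, step 2 simplifies. Compute $\widehat a\in\arg\max\widehat f$, and take $q$ from a single run at level $M_+=\widehat f(\widehat a)$. This run cannot halt.

Step 3 is inverse gap weighting (Abe and Long, 1999; Foster and Rakhlin, 2020), in the rejection-sampling form of Zhu and Mineiro (2022).

**Lemma 1.** With $\varepsilon=\min\{1,\sqrt{CR/T}\}$, Algorithm 1 satisfies $\mathrm{Reg}_{\mathsf{CB}}(T)=O(\sqrt{CTR})$ with probability at least $1-\delta$.

**Buffers.** Both of our processes use a determinant exchange rule, of the kind used for barycentric and volumetric spanners (Awerbuch and Kleinberg, 2008; Bhaskara et al., 2023). A *buffer* in $\mathbb R^n$ with regularizer $\lambda$ is an initially empty list of vectors. Its matrix is $V=\lambda I+\sum_v vv^\top$, where the sum is over the list.

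An offered vector $v$ is *accepted*, and appended to the list, if $\|v\|_{V^{-1}}^2\ge3$. If the list then has $2n+1$ entries, we delete an entry with the smallest $\|\cdot\|_{V^{-1}}$, computed with the enlarged matrix.

**Lemma 2.** If all offered vectors satisfy $\|v\|^2\le\rho$, at most $n\lg(1+2\rho/\lambda)$ are accepted. Each offer takes $O(n^2)$ time, including the update of a Cholesky factor of $V$.

> **Algorithm 2: Design process for linear rewards**
>
> Set $\Lambda=4(d_{\mathcal A}+3)$, $\lambda=\varepsilon/(48\Lambda)$ and $J=\lceil\lg(2/\varepsilon)\rceil$.
>
> **State:** a buffer in $\mathbb R^{d+1}$ holding vectors $v(a):=(\phi(a),-\widehat f(a))/\sqrt{D(a)}$.
>
> **Design:** mass $1/(2d+2)$ on the action of each entry.
>
> **Step:**
> 1. Let $\bar\theta=\arg\min_{\theta\in\mathbb R^d}\|(\theta,1)\|_V$, and let $H$ be the upper-left $d\times d$ block of $V$.
> 2. Draw $j$ uniformly from $[J]$ and $\zeta\sim\mathcal N(0,H^{-1})$. Set $\sigma^2=2^j\varepsilon/(12\Lambda)$.
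> 3. Call $\mathrm{Alg}_{\mathsf{Opt}}$ on $\theta=\bar\theta+\sigma\zeta$ to obtain $a$. Halt if $\widehat f(a)>M$. Otherwise offer $v(a)$ to the buffer.

**Lemma 3.** For linear rewards, Algorithm 2 has parameters $C=48(d+1)\Lambda$, $U=O(d\log T)$ and $\beta=1/(10J)$.

The proof adapts the optimism argument for linear Thompson sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). The minimum of $d$ and $\log|\mathcal A|$ also comes from that literature.

**Theorem 1.** Suppose Assumptions 1 and 2 hold and the rewards are linear. With probability at least $1-\delta$, Algorithm 1 with Algorithm 2 satisfies

$$\mathrm{Reg}_{\mathsf{CB}}(T)=O\big(\sqrt{d\,d_{\mathcal A}\,TR}\big).$$

With a linear regression oracle, the time per round is

$$O\big(\mathcal T_{\mathsf{Sq}}+(\mathcal T_{\mathsf{Opt}}\,d+d^3)\log^2T\big).$$

With an arbitrary regression oracle, it is $O((\mathcal T_{\mathsf{Sq}}+\mathcal T_{\mathsf{Opt}}+d^2)\,d\log^3T)$. In both cases the memory is $O(\mathcal M_{\mathsf{Sq}}+\mathcal M_{\mathsf{Opt}}+d^2)$.

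Compared with (1), this saves a factor $d^2$ in optimization calls and a factor $d$ in arithmetic. It needs no initial basis, and its regret bound is smaller when $\log|\mathcal A|=o(d)$.

## 4 Efficient Algorithms for Unknown Links

We now construct a design process for the full model (2). Section 4.1 gives the process and the main theorem. Section 4.2 shows why its runtime must be polynomial in $T$.

### 4.1 Algorithm and Statistical Guarantees

In this section the parameters are

$$L=\lfloor\kappa\lg(3\sqrt T)\rfloor+1,\qquad\Lambda=1200(d_{\mathcal A}+70L),\qquad m=\big\lceil10\sqrt{(d+L)\Lambda}\,\big\rceil,\qquad\lambda=\frac{\varepsilon^2}{B^2\Lambda}.$$

Note that $L\ge3$. An action with $\widehat f(a)\le M$ has a *depth*, a *scale* and a *bucket*, given respectively by

$$u(a)=\kappa\lg\frac{D(a)}{\varepsilon}\in[0,L),\qquad k(a)=\lfloor u(a)\rfloor,\qquad j(a)=\lfloor m\,u(a)\rfloor.$$

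Thus each of the $L$ scales is divided into $m$ buckets. The first action found in a bucket becomes its *anchor*. Each scale $k$ has a buffer in $\mathbb R^d$ with regularizer $\lambda$ and matrix $V_k$. Its entries are differences $\phi(a)-\phi(b)$, where $a$ has scale $k$ and $b$ is the anchor of the bucket of $a$. We call $(a,b)$ a *stored pair*.

To define the queries, list the current anchors as $b_1,\dots,b_s$ in increasing order of bucket. Set $\tau_1=1$ and $\tau_i=(j(b_i)-j(b_{i-1}))/m$ for $i\ge2$. We identify $(\theta_0,\theta)\in\mathbb R^{d+1}$ with the affine function $\ell(a)=\theta_0-\langle\phi(a),\theta\rangle$. For positive weights $w=(w_0,\dots,w_{L-1})$, let

$$Q_w(\ell):=\Lambda\sum_{k=0}^{L-1}\frac{\|\theta\|_{V_k}^2}{w_k^2}+\sum_{i=1}^s\frac{(\ell(b_i)-\ell(b_{i-1}))^2}{\tau_i\,w_{k(b_i)}^2}, \tag{5}$$

with the convention $\ell(b_0)=0$. This quadratic form is positive definite when $s\ge1$.

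> **Algorithm 3: Design process for unknown links**
>
> **State:** the anchors and the $L$ buffers, all initially empty.
>
> **Design:** mass $1/(2mL)$ on each anchor, plus mass $1/(8dL)$ on each endpoint of each stored pair, counted with multiplicity.
>
> **Step:**
> 1. If there are no anchors, set $\theta=0$. Otherwise set $w_0=1$, choose each $w_{k+1}$ uniformly from $\{w_k,2w_k\}$, and draw $(\theta_0,\theta)$ with density proportional to $e^{-Q_w/2}$.
> 2. Call $\mathrm{Alg}_{\mathsf{Opt}}$ on $\theta$ to obtain $a$. Halt if $\widehat f(a)>M$.
> 3. If the bucket of $a$ has no anchor, make $a$ its anchor. If it has an anchor $b$, offer $\phi(a)-\phi(b)$ to buffer $k(a)$.

There are at most $mL$ anchors and $2dL$ stored pairs, so the design has mass at most one.

**Lemma 4.** For admissible links, Algorithm 3 has parameters

$$C=800\kappa^2m^2,\qquad U=mL+dL\lg(1+8/\lambda),\qquad\beta=e^{-70L}.$$

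**Theorem 2 (Main result).** Suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 with Algorithm 3 satisfies

$$\mathrm{Reg}_{\mathsf{CB}}(T)=O\Big(\kappa\sqrt{(d+\kappa\log T)(d_{\mathcal A}+\kappa\log T)\,TR}\Big).$$

In particular, for concave links,

$$\mathrm{Reg}_{\mathsf{CB}}(T)=O\Big((d+\log T)\sqrt{T\big(\mathrm{Reg}_{\mathsf{Sq}}(T)+\log(2/\delta)\big)}\Big).$$

The time per round is $(\mathcal T_{\mathsf{Sq}}+\mathcal T_{\mathsf{Opt}}+d^3)\cdot d\log(2B)\cdot T^{O(\kappa)}$, and the memory is $O(\mathcal M_{\mathsf{Sq}}+\mathcal M_{\mathsf{Opt}}+dL(d+L))$.

For concave links, neither the largest nor the smallest slope appears in the regret bound. The cost of learning the links enters only through $\mathrm{Reg}_{\mathsf{Sq}}(T)$.

**Proof sketch for Theorem 2.** Suppose the design is inadequate. Then $\widehat f$ predicts the reward gaps of the stored actions with small relative error. Condition (3) converts relative errors in reward gaps into relative errors in score gaps. As a result, a rescaling $\ell^\star$ of the true score gap has $Q_w(\ell^\star)=O(L)$ for one of the $2^{L-1}$ weight sequences.

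The function $\ell^\star$ is of order $w_k$ on the anchors of scale $k$, and it vanishes at $a^\star$. With probability $e^{-O(L)}$, the sampled function $\ell$ is likewise large on every anchor and nonpositive at $a^\star$. The oracle minimizes $\ell$, so it returns an action that $\ell$ separates from every anchor. Whichever bucket this action falls in, the process makes progress.

### 4.2 Computational Efficiency

Theorem 1 makes $\mathrm{poly}(d,\log T)$ queries per round. This is impossible for unknown concave links, even with a proper regression oracle.

Call a learner a *$K$-query learner* if, in each round, it makes at most $K$ queries at the current context to $\mathrm{Alg}_{\mathsf{Opt}}$, $\phi$ and $\widehat f_t$ in total. It updates the regression oracle with the observed example and has no other access to $\phi$ or $\mathcal F$. It may be randomized and may use unlimited computation.

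**Theorem 3.** Let $c=1/3000$ and let $T$ be sufficiently large. For every $T^c$-query learner, there is an instance with $\kappa=B=1$, $d\le\log T$, noiseless rewards and $\mathrm{Reg}_{\mathsf{Sq}}(T)=5$ on which

$$\mathbb E[\mathrm{Reg}_{\mathsf{CB}}(T)]\ge\tfrac14T^{1/2+c}.$$

This holds even if every predictor has the form (2), and its link and context embedding at $x_t$ are revealed to the learner.

On the same instances, Theorem 2 gives regret $O(\sqrt T\log T)$ for constant $\delta$. Hence the number of queries per round needed for the regret bound of Theorem 2 is $T^{\Theta(1)}$ when $\kappa=B=1$.

## 5 Additional Related Work

**General function approximation.** For linear rewards, Foster et al. (2020) and Xu and Zeevi (2020) obtain regret with a $\sqrt d$ dependence, but they maximize quadratic forms over the action set. Zhang (2022) uses posterior sampling, for which no general efficient implementation is known. Qin and Zhang (2026) give a general reduction to offline regression, which covers known links with a bounded slope ratio. To our knowledge, (1) was the best guarantee that uses only online regression and linear optimization; it is also the bound stated by Zhu (2026). Our Lemma 1 follows the estimation-to-decisions analysis of Foster and Rakhlin (2020) and Foster et al. (2021).

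**Linear bandits.** Gopalan (2027) attains the minimax regret for non-contextual linear bandits with one optimization call per round. That setting has a single fixed parameter and no link.

**Unknown links.** Lattimore (2021), Bakhtiari et al. (2025) and Li (2026) bound information ratios for convex ridge losses on convex bodies. Kang et al. (2026), Dey et al. (2026) and Ma and Cai (2026) study single-index bandits with fixed index vectors, under distributional assumptions on the contexts. In our setting the contexts are adversarial, and both the index vector and the link depend on them.

**Sources of the tools.** Cancelling an unknown function by differencing neighbouring observations is a classical device in semiparametric regression (Yatchew, 1997). Cohen-Addad et al. (2025) use differences of consecutively ranked solutions to optimize from exact comparisons. Combining a Gaussian small-ball estimate with a change of measure is standard in the analysis of Gaussian priors (van der Vaart and van Zanten, 2008).

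## 6 Discussion

Online regression and linear optimization suffice for efficient exploration under unknown, context-dependent concave links. Three questions remain open.

- **A practical exponent.** Our analysis allows about $T^{51}$ queries per round for concave links, while Theorem 3 gives only a small positive exponent. Which families of links admit $\mathrm{poly}(d,\log T)$ time?
- **Small dimensions.** When $d\ll\log T$, the regret in Theorem 2 exceeds (1). We have not determined the correct logarithmic factor in this range.
- **Nonconcave links.** Can the runtime $T^{O(\kappa)}$ be made polynomial in both $T$ and $\kappa$?

## A Proofs and Supporting Results from Section 3

### A.1 Supporting Results

**Proof of Lemma 1.** If $CR>T$, the claim follows from $\mathrm{Reg}_{\mathsf{CB}}(T)\le2T$. We may therefore assume $\varepsilon=\sqrt{CR/T}$. Since $CR\ge2\log2>1$, we have $\varepsilon\ge T^{-1/2}$.

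*Most designs are adequate.* Fix a round and one run of the process. Let $I_s$ indicate that the run reaches step $s$ with a design that is not $C$-adequate. Let $I_s'$ indicate that step $s$ halts or updates. By (P2) and the inequality $1-\beta(1-e^{-1})\le e^{-\beta/2}$, the sequence

$$\exp\Big(\sum_{i\le s}\big(\beta I_i/2-I_i'\big)\Big)$$

is a supermartingale. A run that does not halt has $\sum_sI_s'\le U$ by (P1). Markov's inequality then gives

$$\mathbb P\Big(\text{no halt and }\sum_sI_s>N/2\Big)\le e^{U-\beta N/4}\le T^{-2}.$$

A round contains at most $\lceil\lg(2/\varepsilon)\rceil\le T$ runs. So with probability at least $1-1/T$, at least half of the designs are $C$-adequate in every run that does not halt. Call this event $E$.

*One round.* Condition on the runs, but not on the indices $\tau$, which are independent of them. Let $M$ be the final value of $M_+$. Let $\bar q$ be the average of the $N$ designs in the last run that did not halt. If every run halted, then $M=1$ and we set $\bar q=0$.

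On $E$, the design $\bar q$ is $2C$-adequate. This holds because the sum in (4) is nonnegative and linear in $q$, and because $f\le1$ in the case where every run halted. Also, $\widehat f(\widehat a)\ge M-\varepsilon$.

The conditional law $p$ of the action puts mass $\varepsilon\bar q(a)/D(a)$ on each $a$, and the remaining mass on $\widehat a$. Write $\mathcal E=\mathbb E_p(f-\widehat f)^2$. On $E$,

$$f(a^\star)-M\le\varepsilon+\frac{2C}{\varepsilon}\mathcal E,\qquad\mathbb E_p[M-\widehat f]\le2\varepsilon,\qquad\mathbb E_p[\widehat f-f]\le\varepsilon+\frac{\mathcal E}{4\varepsilon}.$$

The first inequality is adequacy. The second uses $M-\widehat f\le D$ on the support of $\bar q$, and $M-\widehat f(\widehat a)\le\varepsilon$. The third is AM–GM.

Add the three inequalities and average over the runs. The complement of $E$ contributes at most $2/T\le2\varepsilon$. Let $\mathbb E_t$ denote expectation given the history and $x_t$, and put $h_t=\widehat f_t(x_t,a_t)-f^\star(x_t,a_t)$. We obtain

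$$\mathbb E_t[r_t(a_t^\star)-r_t(a_t)]\le6\varepsilon+\frac{3C}{\varepsilon}\,\mathbb E_th_t^2. \tag{6}$$

*Summing over rounds.* Let

$$X_t=\big(\widehat f_t(x_t,a_t)-r_t(a_t)\big)^2-\big(f^\star(x_t,a_t)-r_t(a_t)\big)^2.$$

Then $|X_t|\le4$, $X_t^2\le16h_t^2$ and $\mathbb E_tX_t=\mathbb E_th_t^2$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, we have $\mathbb E_te^{-X_t/32}\le\exp(-\mathbb E_th_t^2/64)$. By Markov's inequality and Assumption 2, with probability at least $1-\delta/2$,

$$\sum_t\mathbb E_th_t^2\le2\sum_tX_t+64\log(2/\delta)\le64R.$$

By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$ the regret exceeds the sum of its conditional means by at most $\sqrt{8T\log(2/\delta)}$. Together with (6), this gives

$$\mathrm{Reg}_{\mathsf{CB}}(T)\le6\varepsilon T+\frac{192CR}{\varepsilon}+\sqrt{8TR}=O(\sqrt{CTR}).\qquad\blacksquare$$

**Proof of Lemma 2.** Appending $v$ multiplies $\det V$ by $1+\|v\|_{V^{-1}}^2\ge4$. The values $\|v'\|_{V^{-1}}^2$ over the entries $v'$ sum to at most $n$. Among $2n+1$ entries the smallest is therefore below $1/2$, and deleting it multiplies the determinant by more than $1/2$.

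So each acceptance at least doubles $\det V$. The determinant starts at $\lambda^n$ and never exceeds $(\operatorname{tr}V/n)^n\le(\lambda+2\rho)^n$ after an offer is processed. This bounds the number of acceptances.

Rank-one formulas update $V^{-1}$, a Cholesky factor, and all $O(n)$ values $\|v'\|_{V^{-1}}^2$ in $O(n^2)$ time. $\blacksquare$

**Lemma 5.** Let $\zeta$ have density proportional to $e^{-Q/2}$, where $Q$ is a positive definite quadratic form. Let $V\succ0$, and let $A$ be a linear map into $\mathbb R^n$ with $\|Az\|_V^2\le Q(z)$ for all $z$.

1. The covariance of $V^{1/2}A\zeta$ is at most $I$.
2. Suppose $n\le d+1$, and fix vectors $v_a\in\mathbb R^n$ indexed by a subset of $\mathcal A$. For $t\ge0$, with probability at least $1-e^{-t}$,
$$\langle v_a,A\zeta\rangle^2\le4(d_{\mathcal A}+t)\|v_a\|_{V^{-1}}^2\quad\text{for all }a.$$

**Proof.** In coordinates where $Q$ is the squared Euclidean norm, $\zeta$ is a standard Gaussian vector and $V^{1/2}A$ is a contraction. This proves part 1.

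For part 2, suppose first that $d_{\mathcal A}=d$. Part 1 gives $\mathbb E\exp(\|A\zeta\|_V^2/4)\le2^{n/2}\le e^d$. Hence $\|A\zeta\|_V^2\le4(d+t)$ with probability at least $1-e^{-t}$, and Cauchy–Schwarz gives the claim.

Otherwise $d_{\mathcal A}=\log(2|\mathcal A|)$. Each $\langle v_a,A\zeta\rangle$ is a centered Gaussian with variance at most $\|v_a\|_{V^{-1}}^2$. A union bound gives failure probability at most $2|\mathcal A|e^{-2(d_{\mathcal A}+t)}\le e^{-t}$. $\blacksquare$

The proofs of Lemmas 3 and 4 start from the same observation. If $q$ is not $C$-adequate, then $\Delta:=f(a^\star)-M$ satisfies

$$\varepsilon<\Delta\le2\qquad\text{and}\qquad\sum_aq(a)\frac{(f(a)-\widehat f(a))^2}{D(a)}\le\frac\Delta C. \tag{7}$$

Moreover, every action with $\widehat f(a)\le M$ has

$$\widehat F(a):=f(a^\star)-\widehat f(a)=\Delta-\varepsilon+D(a)\ge\max\{\Delta,D(a)\}. \tag{8}$$

**Proof of Lemma 3.** We have $\|v(a)\|^2\le2/\varepsilon$. Lemma 2 therefore gives (P1) with $U=(d+1)\lg(1+192\Lambda/\varepsilon^2)=O(d\log T)$.

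For (P2), suppose the design is inadequate. With probability $1/J$, the index $j$ satisfies $\Delta\le2^j\varepsilon<2\Delta$. Condition on this event, so that

$$\frac{\Delta}{12\Lambda}\le\sigma^2\le\frac{\Delta}{6\Lambda}.$$

Since $\langle v(a),(g,1)\rangle=(f(a)-\widehat f(a))/\sqrt{D(a)}$, inequality (7) gives

$$\|(g,1)\|_V^2\le2\lambda+\frac{(2d+2)\Delta}{C}\le\frac{\Delta}{12\Lambda}\le\sigma^2.$$

By the optimality of $\bar\theta$, we have $\|(g,1)\|_V^2=\|(\bar\theta,1)\|_V^2+\|g-\bar\theta\|_H^2$. Both norms on the right are thus at most $\sigma$.

With probability at least $0.158$, we have $\langle\phi(a^\star),\zeta\rangle\ge\|\phi(a^\star)\|_{H^{-1}}$. By Cauchy–Schwarz this implies $\langle\phi(a^\star),\theta\rangle\ge f(a^\star)$.

Next apply Lemma 5 with $A\zeta=(\zeta,0)$ and $t=3$. With probability at least $0.95$, every action with $\widehat f(a)\le M$ satisfies $|\langle v(a),(\zeta,0)\rangle|\le\sqrt\Lambda\,\|v(a)\|_{V^{-1}}$.

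Both events hold with probability at least $1/10$. In that case the returned action $a$ has $\langle\phi(a),\theta\rangle\ge f(a^\star)$. If the process does not halt, then (8) and $\Lambda\ge16$ give

$$\sqrt\Delta\le\frac{\widehat F(a)}{\sqrt{D(a)}}\le\langle v(a),(\theta,1)\rangle\le\sigma(1+\sqrt\Lambda)\|v(a)\|_{V^{-1}}\le\sqrt{\Delta/3}\;\|v(a)\|_{V^{-1}}.$$

Hence $v(a)$ is accepted. $\blacksquare$

### A.2 Proof of Theorem 1

The regret bound follows from Lemmas 1 and 3, since $C=O(d\,d_{\mathcal A})$.

A run has $N=O(d\log^2T)$ steps. The upper-left block of the Cholesky factor of $V$ is a Cholesky factor of $H$, so computing $\bar\theta$ and sampling $\zeta$ take $O(d^2)$ time. Each step also makes one optimization call and one evaluation of $\widehat f$.

With an arbitrary regression oracle there are $O(\log T)$ runs per round. With a linear oracle there is one run, and each evaluation of $\widehat f$ costs $O(d)$ once $\widehat g_t(x_t)$ is known. The algorithm stores one buffer and $O(1)$ designs, which take $O(d^2)$ memory. $\blacksquare$

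## B Proofs and Supporting Results from Section 4.1

### B.1 Supporting Results

The first lemma shows that when the design is inadequate, the true score gap is small in the quadratic form (5).

**Lemma 6.** Suppose Algorithm 3 has at least one anchor, and its design is not $C$-adequate for $C=800\kappa^2m^2$. Then there are weights with $w_0=1$ and $w_{k+1}\in\{w_k,2w_k\}$, and an affine function $\ell^\star$, such that

$$\ell^\star(a^\star)=0,\qquad\ell^\star(b)\ge0.9\,w_{k(b)}\ \text{ for every anchor }b,\qquad Q_w(\ell^\star)\le46L.$$

**Proof.** Call an action *stored* if it is in the support of the design.

*Step 1: the relative errors are small.* For a stored action, define

$$\nu(a):=2\kappa\,\frac{|f(a)-\widehat f(a)|}{\widehat F(a)}.$$

By (8), $\widehat F(a)^2\ge\Delta D(a)$. So (7) gives $\sum_aq(a)\nu(a)^2\le4\kappa^2/C=1/(200m^2)$. From the masses in the design,

$$\sum_{\text{anchors }b}\nu(b)^2\le\frac{L}{100m},\qquad\sum_{\text{stored pairs }(a,b)}\big(\nu(a)^2+\nu(b)^2\big)\le\frac{dL}{25m^2}. \tag{9}$$

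Since $m\ge L$ and $m^2\ge100dL$, every stored action has $\nu(a)\le1/10$.

Let $F(a):=f(a^\star)-f(a)$ be the true reward gap. For a stored action, $|F(a)/\widehat F(a)-1|=\nu(a)/(2\kappa)\le1/20$, and in particular $F(a)>0$. Since $|\lg(1+y)|\le2|y|$ for $|y|\le1/2$,

$$\kappa\,|\lg F(a)-\lg\widehat F(a)|\le\nu(a). \tag{10}$$

*Step 2: the inverse link is Lipschitz on a logarithmic scale.* Let $Z(a):=\langle\phi(a^\star)-\phi(a),g\rangle$ be the score gap, and let $\mathcal A_+:=\{a:F(a)>0\}$. This set is nonempty by Step 1. On it, $Z\ge F/B>0$.

Take $a,b\in\mathcal A_+$ with $Z(b)>Z(a)$. Applying (3) to the scores of $b$, $a$ and $a^\star$ gives

$$\frac{F(a)}{Z(a)}\le\kappa\,\frac{F(b)-F(a)}{Z(b)-Z(a)}.$$

Rearranging and using Bernoulli's inequality,

$$\frac{Z(b)}{Z(a)}\le1+\kappa\Big(\frac{F(b)}{F(a)}-1\Big)\le\Big(\frac{F(b)}{F(a)}\Big)^\kappa.$$

It follows that all $a,b\in\mathcal A_+$ satisfy

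$$\lg Z(b)\le\lg Z(a)+\kappa\big(\lg F(b)-\lg F(a)\big)_+. \tag{11}$$

For $y\in\mathbb R$, define

$$\Psi(y):=\inf_{a\in\mathcal A_+}\big\{\lg Z(a)+\kappa\,(y-\lg F(a))_+\big\}.$$

Because $Z\ge F/B$ and $\kappa\ge1$, we have $\Psi(y)\ge y-\lg B$. So $\Psi$ is finite, nondecreasing and $\kappa$-Lipschitz. By (11), $\Psi(\lg F(b))=\lg Z(b)$ for all $b\in\mathcal A_+$.

*Step 3: the choice of $\ell^\star$ and $w$.* For $u\ge0$, define

$$\psi(u):=\Psi\big(\lg(\Delta-\varepsilon+\varepsilon2^{u/\kappa})\big)-\Psi(\lg\Delta).$$

Since $\Delta>\varepsilon$, the inner logarithm is nondecreasing and $(1/\kappa)$-Lipschitz in $u$. Hence $\psi$ is nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. The weights $w_k:=2^{\lfloor\psi(k)\rfloor}$ therefore have the required form.

Set $\ell^\star:=2^{-\Psi(\lg\Delta)}Z$. This function vanishes at $a^\star$. Its parameter $\theta^\star=2^{-\Psi(\lg\Delta)}g$ has norm at most $B/\Delta\le B/\varepsilon$.

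By (8), $\widehat F(a)=\Delta-\varepsilon+\varepsilon2^{u(a)/\kappa}$. Thus (10) shows that every stored action satisfies

$$|\lg\ell^\star(a)-\psi(u(a))|\le\nu(a)\le1/10. \tag{12}$$

For $u\in[k,k+1)$ we have $w_k\le2^{\psi(u)}\le4w_k$. So stored actions satisfy

$$0.9\,w_{k(a)}\le\ell^\star(a)\le4.3\,w_{k(a)}. \tag{13}$$

*Step 4: bounding the quadratic form.* Let $a,b$ be stored actions and let $k=\max\{k(a),k(b)\}$. Apply the mean value theorem to $y\mapsto2^y$. Using (12), (13) and $4.3\log2<3$,

$$|\ell^\star(a)-\ell^\star(b)|\le3w_k\big(|u(a)-u(b)|+\nu(a)+\nu(b)\big).$$

Therefore

$$\frac{(\ell^\star(a)-\ell^\star(b))^2}{w_k^2}\le18\big(u(a)-u(b)\big)^2+36\big(\nu(a)^2+\nu(b)^2\big). \tag{14}$$

We split $Q_w(\ell^\star)$ into four parts.

- *Regularizers.* Since $w_k\ge1$, these contribute at most $L\Lambda\lambda\|\theta^\star\|^2\le L$.
- *Stored pairs.* There are at most $2dL$ pairs, each with $|u(a)-u(b)|\le1/m$. By (9) and (14), they contribute at most $38\Lambda dL/m^2\le L$.
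- *The first anchor.* By (13), the term $i=1$ is at most $4.3^2<19$.
- *The other anchors.* For $i\ge2$, let $\gamma_i=u(b_i)-u(b_{i-1})$. We have $\tau_i\ge1/m$, so $0<\gamma_i\le\tau_i+1/m\le2\tau_i$. Also $\sum_i\gamma_i\le L$. By (9) and (14), these terms sum to at most
$$18\sum_{i\ge2}\frac{\gamma_i^2}{\tau_i}+72m\sum_i\nu(b_i)^2\le36L+0.72L.$$

The total is at most $39L+19$, which is at most $46L$ because $L\ge3$. $\blacksquare$

The next lemma uses two classical facts.

- *Anderson's inequality* (Anderson, 1955). If $X,Y$ are centered Gaussian vectors with $\operatorname{Cov}X\preceq\operatorname{Cov}Y$, and $\mathcal K$ is closed, convex and symmetric about the origin, then $\mathbb P(X\in\mathcal K)\ge\mathbb P(Y\in\mathcal K)$.
- *The Brownian small-ball bound.* Standard Brownian motion $W$ satisfies $\mathbb P(\sup_{y\le t}|W_y|\le r)\ge e^{-\pi^2t/(8r^2)}$. This follows by stopping the martingale $\cos(\pi W_y/(2r))\,e^{\pi^2y/(8r^2)}$ at time $t$ or when $|W_y|$ first reaches $r$.

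**Lemma 7.** Let $w$ and $\ell^\star$ be as in Lemma 6, and let $\ell$ have density proportional to $e^{-Q_w/2}$. With probability at least $\frac14e^{-68L}$,

$$\ell(a^\star)\le0\qquad\text{and}\qquad\ell(b)\ge w_{k(b)}/10\ \text{ for every anchor }b. \tag{15}$$

**Proof.** Let $P$ be the law of $\ell$ and put $\omega_i=w_{k(b_i)}$. Define

$$\xi_i=\frac{\ell(b_i)-\ell(b_{i-1})}{\omega_i\sqrt{\tau_i}},\qquad S_i=\sum_{l\le i}\sqrt{\tau_l}\,\xi_l.$$

Since $\sum_i\xi_i^2\le Q_w(\ell)$, part 1 of Lemma 5 gives $\operatorname{Cov}\xi\preceq I$. If $\xi$ were a standard Gaussian vector, the $S_i$ would be values of a Brownian motion at times at most $\sum_i\tau_i\le L+1$. The two facts above therefore give

$$P\big(\max_i|S_i|\le0.4\big)\ge\exp\big(-\pi^2(L+1)/1.28\big)\ge e^{-11L}.$$

Summation by parts gives

$$\ell(b_i)=\omega_iS_i-\sum_{l<i}(\omega_{l+1}-\omega_l)S_l.$$

The $\omega_i$ are nondecreasing, so $|\ell(b_i)|\le2\omega_i\max_l|S_l|$. By the symmetry $\ell\mapsto-\ell$, the set

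$$G:=\{\ell:\ \ell(a^\star)\le0\ \text{ and }\ |\ell(b_i)|\le0.8\,\omega_i\text{ for all }i\}$$

has $P(G)\ge\frac12e^{-11L}$. By Lemma 6, every function in $\ell^\star+G$ satisfies (15).

Let $P^\star$ be the translate of $P$ by $\ell^\star$. A direct Gaussian calculation gives $\mathbb E_P[(dP^\star/dP)^2]=e^{Q_w(\ell^\star)}$. By Cauchy–Schwarz,

$$P(G)^2=P^\star(\ell^\star+G)^2\le P(\ell^\star+G)\,e^{Q_w(\ell^\star)}.$$

Hence $P(\ell^\star+G)\ge\frac14e^{-22L-46L}$. $\blacksquare$

**Proof of Lemma 4.** At most $mL$ updates create an anchor. Offered vectors have squared norm at most $4$, so by Lemma 2 each buffer accepts at most $d\lg(1+8/\lambda)$ of them. This proves (P1).

For (P2), note that if there are no anchors, the next step always halts or updates. So suppose there is an anchor and the design is inadequate. With probability $2^{1-L}$, the algorithm draws the weights from Lemma 6. Condition on this event.

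Consider the actions $a$ with $\widehat f(a)\le M$ whose bucket has an anchor $b$, and put $v_a=\phi(a)-\phi(b)$. These vectors are fixed before $\ell$ is drawn. For each scale $k$, apply Lemma 5 with $A\ell=\sqrt\Lambda\,\theta/w_k$, $V=V_k$ and $t=70L$. Except with probability $Le^{-70L}$, all these actions satisfy

$$\langle v_a,\theta\rangle^2\le\frac{4(d_{\mathcal A}+70L)}{\Lambda}\,w_k^2\,\|v_a\|_{V_k^{-1}}^2=\frac{w_k^2}{300}\|v_a\|_{V_k^{-1}}^2,\qquad k=k(a). \tag{16}$$

Suppose (15) and (16) both hold. The returned action $a$ minimizes $\ell$, so $\ell(a)\le\ell(a^\star)\le0$. If $\widehat f(a)>M$, the process halts. If the bucket of $a$ has no anchor, the process updates. In the remaining case, the anchor $b$ of that bucket satisfies

$$\langle v_a,\theta\rangle=\ell(b)-\ell(a)\ge w_{k(a)}/10.$$

Then (16) gives $\|v_a\|_{V_{k(a)}^{-1}}^2\ge3$, and $v_a$ is accepted.

The step therefore halts or updates with probability at least

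$$2^{1-L}\big(\tfrac14e^{-68L}-Le^{-70L}\big)\ge e^{-70L},$$

where we used $L\ge3$. $\blacksquare$

### B.2 Proof of Theorem 2

We have $L=O(\kappa\log T)$ and $C=O(\kappa^2(d+L)(d_{\mathcal A}+L))$. Lemmas 1 and 4 give the first regret bound. The second follows by setting $\kappa=1$ and using $d_{\mathcal A}\le d$.

For the runtime, note that $m=O(d+L)$, $1/\lambda\le B^2\Lambda T$ and $1/\beta=T^{O(\kappa)}$. A round therefore has $O(N\log T)=d\log(2B)\,T^{O(\kappa)}$ steps. Each step makes one optimization call and one evaluation of $\widehat f$. It also forms and factors the matrix of $Q_w$, which takes $O(d^2mL+d^3)$ time.

The anchors and buffers occupy $O(dmL+d^2L)=O(dL(d+L))$ memory. $\blacksquare$

## C Proof of Theorem 3

Let $k=\lfloor(\log T)/25\rfloor$, $d=k+1$ and $\eta=T^{c-1/2}$. The contexts are $x_t=t$, and the action set is $\mathcal A=\{0,\dots,2k\}\cup\{\pm1\}^k$. Each context has an independent, uniformly random hidden action $s\in\{\pm1\}^k$. We describe the instance at one context.

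**Embeddings.** Let $v_1,\dots,v_{2k}$ enumerate the signed standard basis vectors of $\mathbb R^k$. Put $\rho_i=4^{i-2k}/2$ for $0\le i\le2k$, and define

$$\phi(i)=\rho_i(-1,v_i)\quad(1\le i\le2k),\qquad\phi(s)=\rho_0(-1,4s/k).$$

All other actions have embedding zero. For $y\in\{0,s\}$, let $g_y=(1,y/2)/k$. For large $T$, all these vectors have norm at most one.

**Links.** Under $g_y$, action $i\ge1$ has score $-z_i$, where $z_i\in[\rho_i/(2k),\,3\rho_i/(2k)]$. With $z_0=0$, it follows that

$$\frac{\rho_i}{8k}\le z_i-z_{i-1}\le\frac{3\rho_i}{2k}\qquad(1\le i\le2k).$$

Let $\mu_y$ be the piecewise linear function with $\mu_y(0)=0$ that has slope $k\eta/\rho_0$ on $[0,1]$ and increases by $48^i\eta$ across $[-z_i,-z_{i-1}]$. Extend its leftmost piece to $-1$.

The slope on the $i$th interval lies between $\frac23\cdot12^ik\eta/\rho_0$ and $8\cdot12^ik\eta/\rho_0$. The slopes are thus positive and nonincreasing from left to right. The largest is at most $16k\,48^{2k}\eta\le e^{10k}\eta\le1$. So $\mu_y$ is admissible with $\kappa=B=1$.

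Define

$$f^\star(a)=\mu_s(\langle\phi(a),g_s\rangle),\qquad f^0(a)=\mu_0(\langle\phi(a),g_0\rangle).$$

On every action other than $s$, these functions agree, and their common value is nonpositive and does not depend on $s$. At the hidden action, $f^\star(s)=\eta$ and $f^0(s)=-12\eta$. The pair $(\mu_0,g_0)$ does not depend on $s$. Rewards equal $f^\star$ exactly, and $\mathcal F=\{f^\star\}$.

**Oracles.** The regression oracle predicts $f^0$ until its cumulative loss exceeds that of $f^\star$ by more than $1$. After that it predicts $f^\star$. Its regret is at most $5$ on every sequence.

The optimization oracle returns the least maximizer in $\{0,\dots,2k\}$ if there is one, and returns $s$ otherwise. Consider a query $(\theta_0,\theta')$ with $\langle s,\theta'\rangle\le k\|\theta'\|_\infty/4$. The value of $s$ is then at most $\rho_0(\|\theta'\|_\infty-\theta_0)$. Action $0$ has value zero, and some action $i\ge1$ has value $\rho_i(\|\theta'\|_\infty-\theta_0)$. One of these two is at least as good as $s$.

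By Hoeffding's inequality, a fixed query therefore returns $s$ with probability at most

$$\mathbb P\big(\langle s,\theta'\rangle>k\|\theta'\|_\infty/4\big)\le e^{-k/32}.$$

**Regret.** Consider the auxiliary interaction in which the regression oracle always predicts $f^0$. Call a round a *hit* if the optimization oracle returns $s$, or if the learner queries or plays $s$.

At the start of a round, $s$ is independent of the history. Fix the history and the learner's randomness. Until a hit occurs, the answers in this round do not depend on $s$, so the learner follows a fixed sequence of at most $T^c$ queries and one play. Naming a fixed action finds $s$ with probability at most $2^{-k}\le e^{-k/32}$. By a union bound, the round is a hit with probability at most

$$(T^c+1)e^{-k/32}\le4T^{c-1/800}.$$

Let $N_{\mathrm{hit}}$ be the number of hits. Then

$$\mathbb E[169\eta^2N_{\mathrm{hit}}]\le676\,T^{3c-1/800},$$

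which tends to zero. So for large $T$, the event $169\eta^2N_{\mathrm{hit}}\le1$ has probability at least $1/2$.

Each play of $s$ adds $169\eta^2$ to the excess loss of $f^0$, and other plays add nothing. On this event the true regression oracle therefore never switches, and the true and auxiliary interactions coincide. Moreover $N_{\mathrm{hit}}\le T/2$, and each round that is not a hit costs at least $\eta$.

The regret is always nonnegative, so its expectation is at least $\eta T/4=T^{1/2+c}/4$. This is an average over the hidden actions, so some fixed choice of them attains the bound. $\blacksquare$
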